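# The Number of Updates Needed for Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many times an online regression algorithm must change its state, when it may inspect each labeled example before deciding to forget it. Consider linear regression with square loss in dimension $d$, with $T$ steps, competitor loss $L$ and target regret $r$. Up to absolute constants, the optimal number of updates is

$$\min\Big\{d,\frac Tr\Big\}+\frac{d\,\ln\big(1+\frac{T}{dr}\big)}{\ln\big(1+\frac rL\big)} .$$

For long horizons the leading constant is exactly one, both as $r/L\to0$ and as $r/L\to\infty$. For nonlinear competitors, a new aggregation rule needs of order $1+L/r$ updates per unit of metric entropy, which is optimal for finite classes and for Hölder classes. For smooth exp-concave losses, the factor $L/r$ is replaced by $\min\{(L/r)^2,T/r\}$, again with matching bounds. Hence the sparse regression guarantee of Orabona, Cesa-Bianchi and Gentile does not extend to these losses.

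## 1 Introduction

The Perceptron is mistake driven: an example that it classifies correctly leaves no trace in its state. In the mistake bound model this restriction costs nothing [Littlestone, 1988]. It is also useful, since the number of updates counts the support vectors of a kernel method, the matrix updates of a second-order method, and the writes to memory of any method.

In regression almost every prediction is slightly wrong, and it is less clear what can be forgotten. Orabona et al. [2012] proved two results about sequences on which the best competitor has loss at most $L$. The Online Newton Step (ONS) of Hazan et al. [2007] has regret of order $d\ln L$ for smooth exp-concave losses. For the square loss, their sparse variant SONS updates with probability proportional to its current loss. It has regret $O(d\ln T)$ with $O(L+d\ln T)$ expected updates, and a parameter trades one quantity against the other.

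This leaves three questions. Could a cleverer rule for selecting examples do better? Can a learner be sparse and also have regret logarithmic in $L$ alone? Does sparsity extend to exp-concave losses? The last is part of the first research direction listed by those authors. A lower bound has to cover a learner that sees every label and can draw conclusions from the fact that it did *not* update.

In this paper we answer all three. For linear regression we prove that the formula in the abstract is the optimal number of updates, from the smallest achievable order of regret up to regret of order $T$. The formula has an information-theoretic reading. About $\frac d2\ln(1+\frac T{dr})$ nats describe the competitor to the required accuracy. Each update is worth $\frac12\ln(1+\frac rL)$ nats, the capacity of a Gaussian channel with signal-to-noise ratio $r/L$.

For $d\ln T\ll r\ll L$ the upper bound is that of SONS, and we show that no selection rule improves on it, even in the leading constant. For smaller and larger $r$ the upper bound is also new. In fixed dimension, regret $O(\ln L)$ costs $\Theta(L\ln T/\ln L)$ updates. Thus the horizon can be removed from the regret, but it then reappears in the number of updates.

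Next we show that linearity is not the reason for the factor $L/r$. For any class of predictors, $O(1+L/r)$ updates per unit of entropy suffice. The algorithm predicts with a robust location estimate of the experts' advice and samples according to the accompanying scale estimate.

The last part of the paper treats smooth exp-concave losses. When $T/r$ is large compared with $d^3$, the optimal number of updates has order $d\ln(T/r)\min\{(1+L/r)^2,\,T/r\}$. For example, if $d$ is fixed and $L=\sqrt{T\ln T}$, logarithmic regret requires updating on a constant fraction of all steps. For the square loss, $O(L)$ updates are enough.

Several neighboring models have been studied. In label efficient prediction [Cesa-Bianchi et al., 2005] and active regression [Chen and Price, 2019], an example is selected before its label is seen. The $d/\epsilon$ label complexity of the latter is a batch analogue of our factor $dL/r$. Fithian and Hastie [2014] and Berberidis et al. [2016] analyze particular label-dependent rules in statistical models. A switching budget [Sherman and Koren, 2021] limits changes of prediction but lets the learner remember every loss. Recent small-loss bounds without smoothness [Sakaue, 2026] do not restrict updates. Our cost measure is the one used for streaming algorithms by Jayaram et al. [2024]. We know of no earlier lower bound on regret in terms of it.

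## 2 Definitions

At each step $t=1,\dots,T$ the learner receives an instance $x_t$, predicts $\hat y_t$, and sees a label $y_t\in[-1,1]$. The sequence of examples is arbitrary but fixed in advance. Given a class $\mathcal F$ of competitors, write

$$e_t=y_t-\hat y_t,\qquad L_T=\sum_t e_t^2,\qquad L_T(f)=\sum_t\big(y_t-f(x_t)\big)^2,\qquad L_T^*=\inf_{f\in\mathcal F}L_T(f).$$

In *linear regression*, $x_t\in\mathbb R^d$, $\|x_t\|\le1$, and $\mathcal F=\{x\mapsto u^\top x:\|u\|\le1\}$.

After seeing $y_t$, the learner either *keeps* the example, which counts as an update, or discards it. Its *memory* is the list of kept examples with their time stamps. Its prediction is any function of a random seed, the time $t$, the memory, and $x_t$. Its decision to keep may also depend on $y_t$. Computation is unrestricted. Every algorithm that changes its state on only some steps fits this description, because its state can be recomputed from those steps.

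Let $K_T$ be the number of updates and let $\hat L=\mathbb E[L_T]$, where the expectation is over the seed. The *update complexity* $\mathcal K(T,L,r)$ is the infimum of all $K$ for which some learner satisfies

$$\hat L-L_T^*\le r\quad\text{and}\quad\mathbb E[K_T]\le K\qquad\text{on every sequence with }L_T^*\le L .$$

It is infinite if no learner has regret at most $r$, and it is nondecreasing in $L$. We assume $0<L\le T$.

We write $\lesssim$ and $\asymp$ for inequality and equality up to absolute constants, and $C$ for a sufficiently large absolute constant. The projection of $v$ on $[-s,s]$ is $\mathrm{clip}_s(v)$. The Huber function is $h(v)=v^2/2$ for $|v|\le1$ and $h(v)=|v|-1/2$ otherwise. Finally, set

$$r_0(L)=1+d\ln\big(1+\sqrt L/d\big).$$

This is the order of the best regret in linear regression with unlimited updates (see the remark after Corollary 3).

## 3 Sparse regression

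### 3.1 Linear competitors

Algorithm 1 applies the sampling rule of SONS to importance-weighted ridge regression. It needs no projection and no bound on the competitor's norm. The analysis starts from the known identity for the optimal value of ridge regression (see Zhdanov and Kalnishkan [2013]).

**Algorithm 1** Sparse Ridge Regression

```
Input: a > 0, β > 0.
Initialize: A_1 = aI, b_1 = 0
for t = 1, 2, ..., T do
    Receive x_t, set w_t = A_t^{-1} b_t, predict ŷ_t = clip_1(w_tᵀ x_t)
    Receive y_t, set p_t = min{1, β e_t²}
    c_t = 1/p_t with probability p_t, and c_t = 0 otherwise
    A_{t+1} = A_t + c_t x_t x_tᵀ,   b_{t+1} = b_t + c_t y_t x_t
end for
```

Call step $t$ *light* if $\beta e_t^2\le1$ and *heavy* otherwise. Let $\hat L'$ and $\hat L''$ be the expected total losses on light and heavy steps, and put

$$L_a=\min_{u\in\mathbb R^d}\big\{L_T(u)+a\|u\|^2\big\},\qquad \Gamma=\ln\det\Big(I+\frac1a\sum_tx_tx_t^\top\Big)\le d\ln\Big(1+\frac T{ad}\Big).$$

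**Theorem 1.** *Algorithm 1 satisfies $\mathbb E[K_T]\le\beta\hat L$ and*

$$\hat L\le L_a+\frac\Gamma\beta+4d\ln\Big(1+\frac{\hat L}{4ad}\Big).\tag{1}$$

*Moreover, for every $\rho>0$,*

$$(1+\ln\rho)\,\hat L'\le\rho L_a+\frac\Gamma\beta,\qquad \hat L''\le\Big(1+\frac1a\Big)L_a.\tag{2}$$

*Proof.* The first claim follows from $p_t\le\beta e_t^2$. Set $k_t=c_t\,x_t^\top A_t^{-1}x_t$ and

$$V_t=\min_u\Big\{a\|u\|^2+\sum_{s\le t}c_s(u^\top x_s-y_s)^2\Big\}.$$

The objective defining $V_{t-1}$ equals $V_{t-1}+(u-w_t)^\top A_t(u-w_t)$. Adding the next term and minimizing gives

$$V_t-V_{t-1}=\frac{c_t(w_t^\top x_t-y_t)^2}{1+k_t}\ge\frac{c_te_t^2}{1+k_t}.$$

Given the past, $c_t$ has mean at most $1$ and $c_te_t^2$ has mean $e_t^2$. Also, $\sum_t\ln(1+k_t)=\ln\det(A_{T+1}/a)$. Since the minimum and $\ln\det$ are concave,

$$\mathbb E\sum_t\frac{c_te_t^2}{1+k_t}\le L_a,\qquad\mathbb E\sum_t\ln(1+k_t)\le\Gamma.\tag{3}$$

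The first inequality gives $\hat L-L_a\le\mathbb E\sum_tc_te_t^2\frac{k_t}{1+k_t}$. On a light step $c_te_t^2\in\{0,1/\beta\}$, so the summand is at most $\frac1\beta\ln(1+k_t)$.

On a heavy step $c_t=1$ and the summand equals $e_t^2\,x_t^\top A_{t+1}^{-1}x_t$. Put $z_t=e_tx_t/2$, and let $B_{t+1}$ be $aI$ plus the sum of $z_sz_s^\top$ over heavy $s\le t$. Since $|e_s|\le2$, we have $B_{t+1}\preceq A_{t+1}$. The summand is therefore at most

$$4z_t^\top B_{t+1}^{-1}z_t\le4\ln\frac{\det B_{t+1}}{\det B_t}.$$

These terms add up to at most $4d\ln(1+\frac{L_T}{4ad})$. Jensen's inequality now proves (1).

For (2), apply $\ln v\le v-1$ with $v=\rho/(1+k_t)$. On every light step this yields

$$(1+\ln\rho)\,c_te_t^2\le\rho\,\frac{c_te_t^2}{1+k_t}+\frac1\beta\ln(1+k_t).$$

Sum over light steps and use (3). On heavy steps $k_t\le1/a$, so (3) also gives the bound on $\hat L''$. □

When $\beta\le1/4$ all steps are light, and $K=\mathbb E[K_T]$ equals $\beta\hat L$. If $K>0$, the choice $\rho=\hat L/L_a$ turns (2) into

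$$\hat L\le L_a\cdot\det\Big(I+\frac1a\sum_tx_tx_t^\top\Big)^{1/K}.$$

The determinant depends only on the Gram matrix, so this inequality also holds with kernels, where $K$ is the expected number of support vectors.

**Corollary 1.** *In linear regression, if $0<\delta\le1/4$ and $r\ge2r_0(L)/\delta^2$, then*

$$\mathcal K(T,L,r)\le\frac{1+L/r}{1-2\delta}\;d\ln\Big(1+\frac T{\delta dr}\Big).\tag{4}$$

*If $r\ge32\max\{L,1\}$, then*

$$\mathcal K(T,L,r)\le\Big(1+\frac{4(L+1)}r\Big)\frac{d\ln\big(1+\frac T{dL}\big)}{\ln\frac r{4L}}.\tag{5}$$

*Proof.* Write $\bar\Gamma=d\ln(1+\frac T{ad})$. For (4), take $a=\delta r$ and $\beta=\bar\Gamma/((1-2\delta)r)$. Since $L_a\le L_T^*+a$, inequality (1) shows that the regret $R=\hat L-L_T^*$ satisfies

$$R\le(1-\delta)r+4d\ln\Big(1+\frac{L+R}{4\delta dr}\Big).$$

Lemmas 2 and 3 in the Appendix give $R\le r$. Hence $\mathbb E[K_T]\le\beta(L+r)$.

For (5), take $a=L$, $\rho=r/(4L)$ and $\beta=2\bar\Gamma/(r\ln\rho)$. Then $L_a\le2L$, and (2) gives $\hat L'\le r/2$ and $\hat L''\le2L+2\le r/2$. So the regret is at most $r$ and $\mathbb E[K_T]\le\beta(r/2+2L+2)$. □

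### 3.2 Arbitrary competitors

Let $\mathcal F$ be any class of functions with values in $[-1,1]$. Let $N(\epsilon)$ be the size of its smallest $\epsilon$-net in the supremum norm, with centers in $\mathcal F$. Define

$$H(\epsilon)=\ln\big(1+N(\epsilon)\big),\qquad\bar H(\epsilon)=\Big(\sum_{j\ge1}2^{-j}\sqrt{H(2^{-j}\epsilon)}\Big)^2\ge H(\epsilon).$$

A weighted average of experts is a poor prediction here. A few distant experts can shift it and cause many small losses, each of which is rarely sampled. Algorithm 2 instead uses the joint estimate of location and scale of Huber [1964]. The term $v_t$ is a correction built by chaining, in the manner of Gaillard and Gerchinovitz [2015], and is specified in the proof.

**Algorithm 2** Sparse Aggregation

```
Input: a smallest ε-net F_0 of F, β > 0, ν > 0.
Initialize: w_g = 1 for all g in F_0
for t = 1, 2, ..., T do
    W = 1 + Σ_g w_g,   q_g = w_g / W
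    Choose (ŷ_t, z_t) to minimize, over (y, z) in [-2,2] × [ε,4],
        Σ_g q_g z h((g(x_t) + v_t − y)/z) + ν z / 2
    Predict ŷ_t, receive y_t, set s_t = max{2|e_t|, z_t}
    With probability β s_t², for all g in F_0:
        D'_g = clip_{s_t}(g(x_t) + v_t − ŷ_t)
        w_g ← w_g · exp((2 e_t D'_g − (D'_g)²/2) / (9 s_t²))
end for
```

**Theorem 2.** *Let $r\le T$ and $\epsilon=\frac18\sqrt{r/T}$. If $r\ge1296\,\bar H(\epsilon)$, then*

$$\mathcal K(T,L,r)\le1296\,\Big(1+\frac Lr\Big)\bar H(\epsilon).$$

*Proof.* Write $\bar H=\bar H(\epsilon)$, and take $\beta=36\bar H/r\le1/36$ and $\nu=r/(15(L+r))$. We will have $|v_t|\le3\epsilon$, so all advice $g(x_t)+v_t$ lies in $[-2,2]$. Since $s_t\le6$, the number $\beta s_t^2$ is a probability. Let $Z_t$ indicate an update.

*The correction.* Put $\epsilon_j=2^{-j}\epsilon$. For $f\in\mathcal F$ let $f_j$ be a nearest point of a smallest $\epsilon_j$-net. The set $\mathcal G_j=\{f_j-f_{j-1}:f\in\mathcal F\}$ has $\ln|\mathcal G_j|\le2H(\epsilon_j)$, and its members are bounded by $3\epsilon_j$.

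Let $\tilde e_t=Z_te_t/(\beta s_t^2)$. Given the past, it has mean $e_t$ and second moment at most $1/(4\beta)$. Let $v_{t,j}$ be the average of $g(x_t)$ over $g\in\mathcal G_j$, with weights proportional to $\exp(\gamma_j\sum_{s<t}\tilde e_sg(x_s))$, and set $v_t=\sum_{j\ge1}v_{t,j}$. These weights change only at updates. Hoeffding's lemma gives the usual exponential weights bound: for all $g\in\mathcal G_j$,

$$\sum_t\tilde e_t\big(g(x_t)-v_{t,j}\big)\le\frac{2H(\epsilon_j)}{\gamma_j}+\frac{9\gamma_j\epsilon_j^2}2\sum_t\tilde e_t^2 .$$

With $\gamma_j=\frac4{3\epsilon_j}\sqrt{\beta H(\epsilon_j)/T}$, the right side has mean at most $3\epsilon_j\sqrt{TH(\epsilon_j)/\beta}$. Fix $f\in\mathcal F$ and let $\Delta_t=f(x_t)-f_0(x_t)-v_t$. Then $|\Delta_t|\le4\epsilon$, and summing over $j$ gives

$$\mathbb E\sum_t2e_t\Delta_t\le6\epsilon\sqrt{T\bar H/\beta}\le3T\epsilon^2+3\bar H/\beta.\tag{6}$$

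*One step of aggregation.* Drop the index $t$. Let $D_g=g(x)+v-\hat y$ and $V=\sum_gq_g\min\{D_g^2/z^2,1\}$. The derivative of the objective in $z$ is $(\nu-V)/2$. Its derivative in $y$ vanishes at the minimizer, because all advice lies in $[-2,2]$. Therefore

$$\sum_gq_g\,\mathrm{clip}_z(D_g)=0,\qquad V\ge\nu\ \text{ if }z>\epsilon,\qquad\sum_{g:\,|D_g|>z}q_g\le\nu.\tag{7}$$

For the last inequality, note that $V\le\nu$ if $z<4$, while the sum is empty if $z=4$.

Put $\xi_g=D'_g/s$ and $\alpha=2e/s$, both in $[-1,1]$. The exponent in the update is $(\alpha\xi_g-\xi_g^2/2)/9$, and its square is at most $\xi_g^2/36$. Since $\exp(x)\le1+x+x^2$ for $x\le1$, an update changes $W$ to a value $W'$ with

$$9\ln\frac{W'}W\le\sum_gq_g\Big(\alpha\xi_g-\frac{\xi_g^2}4\Big).$$

If $s=z$, then by (7) the right side equals $-V/4$. This is nonpositive, and it is at most $-\nu/4$ unless $s=\epsilon$. If $s=2|e|>z$, then $\mathrm{clip}_s(D_g)$ and $\mathrm{clip}_z(D_g)$ differ by at most $s$, and only when $|D_g|>z$. By (7) the right side is then at most $\nu$. In every case,

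$$9s^2\ln\frac{W'}W\le\nu\Big(5e^2+\frac54\epsilon^2-\frac{s^2}4\Big).$$

Multiplying by $\beta$, summing, and taking expectations, we get

$$9\,\mathbb E[\ln W_{T+1}]+\frac\nu4\,\mathbb E[K_T]\le9\bar H+\beta\nu\Big(5\hat L+\frac54T\epsilon^2\Big).\tag{8}$$

*Conclusion.* Let $D_t$ be the value of $D_{f_0}$ at step $t$. The function $D\mapsto2e_tD-D^2/2$ is concave with its maximum in $[-s_t,s_t]$, so clipping can only increase it. Since $W_{T+1}$ exceeds the final weight of $f_0$,

$$9\,\mathbb E[\ln W_{T+1}]\ge\beta\,\mathbb E\sum_t\big(2e_tD_t-D_t^2/2\big).$$

The regret against $f$ at step $t$ is

$$2e_t(D_t+\Delta_t)-(D_t+\Delta_t)^2\le\big(2e_tD_t-D_t^2/2\big)+2e_t\Delta_t+\Delta_t^2 .$$

Together with (6) and (8), this gives

$$\hat L-L_T^*\le\frac{12\bar H}\beta+20T\epsilon^2+5\nu\hat L\le\frac{2r}3+\frac{r\hat L}{3(L+r)}.$$

As $L_T^*\le L$, it follows that $\hat L-L_T^*\le r$. Finally $W_{T+1}\ge1$, so (8) yields

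$$\mathbb E[K_T]\le\frac{36\bar H}\nu+\beta\big(20\hat L+5T\epsilon^2\big)\le(540+756)\Big(1+\frac Lr\Big)\bar H.\qquad\square$$

## 4 Lower bounds for the square loss

Our lower bounds for randomized learners use random sequences drawn independently of the seed, so we may condition on the seed. Each sequence consists of $B\le T$ blocks of length $\tau=\lfloor T/B\rfloor$, and thus $\tau B>T/2$. Leftover steps are filled so that the competitor has zero loss on them.

### 4.1 The information in an update

**Lemma 1.** *Let $\theta$ be a uniform sign and $0<b\le1$. Given $\theta$, let $\xi_1,\dots,\xi_\tau$ be independent signs with mean $b\theta$. At step $t$, a deterministic learner is shown one of two fixed items according to $\xi_t$. Let $k$ be its expected number of updates, and let $\mu$ be the conditional mean of $\theta$ given its memory at any fixed step. Then $\mathbb E[\mu^2]\le4b^2k$.*

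*Proof.* Call a step *open* if the learner would keep at least one of the two items. Let $\mathcal H_t$ be generated by the signs at open steps before $t$. By induction, $\mathcal H_t$ determines the memory at step $t$ and whether that step is open. The martingale $\mu_t=\mathbb E[\theta\mid\mathcal H_t]$ starts at zero and moves only at open steps.

At an open step, $\xi_t=\pm1$ with conditional probabilities $p_\pm=(1\pm b\mu_t)/2$. Since $\xi_t$ is binary, the conditional variance of the increment is

$$\frac{\mathrm{Cov}(\theta,\xi_t\mid\mathcal H_t)^2}{\mathrm{Var}(\xi_t\mid\mathcal H_t)}=\frac{b^2(1-\mu_t^2)^2}{1-b^2\mu_t^2}\le b^2(1-b^2\mu_t^2)=4b^2p_+p_-,$$

where $0/0=0$. The conditional probability of an update is at least $\min\{p_+,p_-\}$. Summing gives $\mathbb E[\mu_t^2]\le4b^2k$, and Jensen's inequality passes this bound to $\mu$. □

**Theorem 3.** *Let $\Delta=2\sqrt{r/T}$. If $\mathcal F$ realizes all patterns in $\{-\Delta,\Delta\}^m$ on some $m\le T$ points, then*

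$$\mathcal K(T,L,r)\ge\frac m8\max\Big\{1,\frac L{16r}\Big\}.$$

*Proof.* Use one block for each point, with an independent uniform sign $\theta_i$. Labels in block $i$ are independent, with values $\pm\sigma$ and mean $\Delta\theta_i$, where $\sigma=\max\{\Delta,\frac12\sqrt{L/T}\}$. The function with values $\Delta\theta_i$ has loss zero if $\sigma=\Delta$, and at most $4\sigma^2T=L$ otherwise.

Apply Lemma 1 with $b=\Delta/\sigma$, conditionally on the earlier blocks. If $k_i$ is the expected number of updates in block $i$, each step of that block has expected regret

$$\mathbb E(\hat y_t-\Delta\theta_i)^2\ge\Delta^2(1-4b^2k_i).$$

If $\sum_ik_i\le m/(8b^2)$, the total is at least $\tau m\Delta^2/2>r$. □

**Corollary 2.** *For the worst class of $N\ge2$ functions and $C\ln N\le r\le T/4$,*

$$\mathcal K(T,L,r)\asymp(1+L/r)\ln N .$$

*For the unit Hölder ball of smoothness $s>n/2$ on $[0,1]^n$ and $CT^{n/(2s+n)}\le r\le T/C$,*

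$$\mathcal K(T,L,r)\asymp(1+L/r)\,(T/r)^{n/(2s)},$$

*where the constants in the second statement depend on $s$ and $n$.*

*Proof.* Apply Theorems 2 and 3. A class of $N$ functions has $\bar H\le\ln(N+1)$, and it may realize all patterns on $\lfloor\log_2N\rfloor$ points. The Hölder ball has $H(\epsilon)=O(\epsilon^{-n/s})$ [Kolmogorov and Tikhomirov, 1959], and so does $\bar H$ because $n/s<2$. Disjoint signed bumps realize all patterns on a number of points of order $\Delta^{-n/s}$. □

The threshold $T^{n/(2s+n)}$ is the worst-case rate for the Hölder ball with unlimited updates [Rakhlin and Sridharan, 2014].

### 4.2 Linear competitors

For linear regression we let the instances grow geometrically, so the learner must keep refining its estimate of each coordinate. The first bound treats $r\ll L$. It uses the van Trees inequality [Gill and Levit, 1995], which Gaillard et al. [2019] applied to regression with unlimited updates. To obtain the sharp constant we insert blank examples at random times. The absence of an update then reveals almost nothing.

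**Theorem 4.** *Let $0<\delta\le1/44$, $\delta^{-4}\le r\le\delta^4L$ and $L\le\delta T/4$. In linear regression, for every integer $1\le m\le d$,*

$$\mathcal K(T,L,r)\ge\frac{mL}r\Big((1-22\delta)\ln\frac{\delta^2T}{mr}-1\Big).$$

*Proof.* We may assume that $G=\ln\frac{\delta^2T}{mr}$ is positive. Set

$$n=\Big\lceil\frac G{-\ln(1-\delta)}\Big\rceil,\qquad\lambda_j^2=(1-\delta)^{n-j}\quad(1\le j\le n),\qquad\sigma^2=\frac L{(1+\delta)^3\delta T}.$$

Then $\lambda_1^2\ge e^{-G}$, $\delta n\ge(1-\delta)G$, and $mn\le me^G/\delta\le\delta T$. We use $mn$ blocks $(i,j)$ in lexicographic order, so $\tau mn\ge(1-\delta)T$.

*The sequence.* Let $\zeta_{ij}$, for $1\le i\le m$ and $0\le j\le n$, be independent with density $\cos^2(\pi z/2)$ on $[-1,1]$. This density has Fisher information $\pi^2$. Put

$$u_i=\frac{\zeta_{i0}}{2\sqrt m},\qquad c_{ij}=\lambda_ju_i+\delta\sigma\zeta_{ij},$$

and let the other coordinates of $u$ be zero. At each step of block $(i,j)$, independently, the example is the blank $(0,0)$ with probability $1-\delta$. Otherwise $x_t$ is $\lambda_j$ times the $i$-th basis vector, and $y_t=c_{ij}\pm\sigma$ with probabilities $(1\pm b)/2$, where $b=(\lambda_ju_i-c_{ij})/\sigma\in[-\delta,\delta]$.

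The label has conditional mean $u^\top x_t$ and lies within $(1+\delta)\sigma\le1/2$ of it. As $\|u\|\le1/2$, all labels lie in $[-1,1]$. By Chebyshev's inequality, with probability at least $1-1/(\delta^3T)$ there are at most $(1+\delta)\delta T$ nonblank examples. In that case $L_T(u)\le L$.

Take a learner with guarantees $r$ and $K$, and clip its predictions to $[-1,1]$. On the exceptional event its loss is at most $4T$ and it makes at most $T$ updates. Hence

$$\mathbb E[L_T-L_T(u)]\le r+4\delta^{-3}\le(1+4\delta)r,\qquad\sum_{i,j}k_{ij}\le K+\delta^{-3},\tag{9}$$

where $k_{ij}$ is the expected number of updates in block $(i,j)$.

*Information in one step.* The *record* of a step is the example if it is kept, and a special symbol otherwise. Condition on $u$, $c_{ij}$ and the past. The score $S$ of the example with respect to $u_i$ has mean zero, vanishes on the blank, and satisfies $|S|\le\bar s=\lambda_j/((1-\delta)\sigma)$. The score of the record is the conditional mean of $S$ given the record.

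Let $p$ be the probability of keeping. If the blank would be kept, then $p\ge1-\delta$, and the record's score has second moment at most $\delta\bar s^2\le p\bar s^2$. Otherwise $p\le\delta$, and the second moment is

$$\mathbb E[S^2\mathbf 1_{\rm kept}]+\frac{\mathbb E[S\mathbf 1_{\rm kept}]^2}{1-p}\le\frac{p\bar s^2}{1-p}.$$

In both cases it is at most $p\lambda_j^2/((1-\delta)^3\sigma^2)$.

*Estimation error.* Fix a step of block $(i,j)$. Condition on the seed and on everything before block $(i,1)$, all of which is independent of $u_i$. The prediction on a nonblank instance has the form $\lambda_j\hat u$, where $\hat u$ is a function of the records since block $(i,1)$ began.

Let $\Sigma$ be the derivative in $u_i$ of the logarithm of the joint density of $u_i$, $c_{i1},\dots,c_{ij}$ and those records. This density is continuously differentiable and compactly supported in $u_i$. Integration by parts gives $\mathbb E[(\hat u-u_i)\Sigma]=1$, so $\mathbb E(\hat u-u_i)^2\ge1/\mathbb E[\Sigma^2]$. The scores of $u_i$, of the $c_{il}$ and of the records, taken in time order, are martingale differences. Thus

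$$\mathbb E[\Sigma^2]\le J_{ij}:=4\pi^2m+\sum_{l\le j}\frac{\lambda_l^2}{\sigma^2}\Big(\frac{\pi^2}{\delta^2}+\frac{k_{il}}{(1-\delta)^3}\Big),$$

and the expected regret of the step is at least $\delta\lambda_j^2/J_{ij}$.

*Summation.* We have $\sum_{j\ge l}\lambda_l^2/\lambda_j^2\le1/\delta$ and $m\sigma^2/\lambda_1^2\le\delta L/r$. Therefore

$$\sum_{i,j}\frac{J_{ij}}{\lambda_j^2}\le\frac Q{\delta\sigma^2},\qquad Q=\frac{40\delta mL}r+\frac{10mn}{\delta^2}+\frac{K+\delta^{-3}}{(1-\delta)^3}.$$

By (9) and the Cauchy–Schwarz inequality,

$$(1+4\delta)r\ge\delta\tau\sum_{i,j}\frac{\lambda_j^2}{J_{ij}}\ge\frac{\delta^2\sigma^2\tau(mn)^2}Q\ge\frac{(1-\delta)L\,\delta mn}{(1+\delta)^3Q}.$$

So $(1-\delta)^3Q\ge(1-11\delta)\,\delta mnL/r$. Using $\delta^{-3}\le\delta L/r$, we obtain

$$K\ge\frac{mL}r\big((1-21\delta)\,\delta n-41\delta\big).$$

The claim follows from $\delta n\ge(1-\delta)G$. □

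The second bound treats $r\ge L$. Each block reveals one more digit of the competitor, and the learner must spend an update on nearly every digit.

**Theorem 5.** *Let $r\ge\max\{L,1\}$, let $M\ge3$ be an integer, and put $M'=64M^3$. In linear regression, for every integer $1\le m\le\min\{d,T/(M'r)\}$,*

$$\mathcal K(T,L,r)\ge\Big(1-\frac2M\Big)m\,\max\bigg\{1,\frac{\ln\frac T{M'mr}}{\ln\frac{M'r}L}\bigg\}.$$

*Proof.* Let $\Delta^2=16Mr/T$ and $\rho^2=M'r/L$. Let $n$ be the largest integer with $\rho^{2(n-1)}\le T/(M'mr)$. Then $n$ is at least the maximum in the statement, and $B=mn\le T$.

Put $\lambda_j=\rho^{j-n}$, draw independent uniform digits $\theta_{ij}\in\{0,\dots,M-1\}$, and set $u_i=\Delta\sum_{j\le n}\theta_{ij}/\lambda_j$. Then $0\le u_i\le2M\Delta\rho^{n-1}\le1/\sqrt m$. Block $(i,j)$ repeats a single example. Its instance is $\lambda_j$ times the $i$-th basis vector, and its label is $\lambda_j\Delta\sum_{l\le j}\theta_{il}/\lambda_l\in[0,1]$. Each residual of $u$ is at most $2M\Delta/\rho$, so $L_T(u)\le L$.

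Fix the seed and the earlier digits. Consider the vector of $\tau$ predictions that the learner makes in a block if it keeps nothing there. This vector does not depend on the current digit. The $M$ possible label vectors are at mutual distance at least $\Delta\sqrt\tau$, so at most one of them is closer than $\Delta\sqrt\tau/2$ to it. For every other digit, the learner either updates or loses at least $\tau\Delta^2/4$ in the block. If $\mathbb E[K_T]\le(1-2/M)B$, then

$$\mathbb E[L_T]\ge\frac{\tau\Delta^2}4\cdot\frac BM>\frac{T\Delta^2}{8M}=2r\ge L+r,$$

and the regret exceeds $r$. □

Combining these bounds with Corollary 1 gives our main result.

**Corollary 3.** *In linear regression, for all $d,T,L$ and $Cr_0(L)\le r\le T/C$,*

$$\mathcal K(T,L,r)\asymp\min\Big\{d,\frac Tr\Big\}+\frac{d\ln\big(1+\frac T{dr}\big)}{\ln\big(1+\frac rL\big)}.$$

*Suppose further that $r/r_0(L)\to\infty$, $L/T\to0$, and $\ln\frac T{dr}\big/\ln(2+\frac rL)\to\infty$. If $r/L\to0$ or $r/L\to\infty$, then*

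$$\mathcal K(T,L,r)=(1+o(1))\,\frac{d\ln\frac T{dr}}{\ln\big(1+\frac rL\big)}.$$

*Proof.* For the upper bound use (4) with $\delta=1/4$ when $r\le32L$ or $T/r\le d$. Otherwise use (5) together with $\ln(1+\frac T{dL})\le\ln(1+\frac T{dr})+\ln\frac rL$.

For the lower bound take $\delta=1/44$, $M=4$ and $m=\min\{d,\lfloor2^{-24}T/r\rfloor\}$. Then

$$m\gtrsim\min\Big\{d,\frac Tr\Big\},\qquad m\ln\frac T{mr}\gtrsim d\ln\Big(1+\frac T{dr}\Big),$$

and both $\ln\frac{\delta^2T}{mr}$ and $\ln\frac T{M'mr}$ are at least $\frac12\ln\frac T{mr}\ge8$. If $r\ge\delta^5L/4$, apply Theorem 5 with $\min\{L,r\}$ in place of $L$. Otherwise apply Theorem 4 with $\delta L/4$ in place of $L$.

For the asymptotic statement take $m=d$. When $r/L\to0$, compare (4) with Theorem 4 for fixed $\delta$, and then let $\delta\to0$. When $r/L\to\infty$, compare (5) with Theorem 5 for fixed $M$, and then let $M\to\infty$. □

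The restriction $r\gtrsim r_0(L)$ is unavoidable. A single example with a random label $\pm1$ forces $r\ge1$. Beyond that, the lower bound above used only $C\le r\le T/C$. Applied with horizon $\lfloor L\rfloor$, where no learner makes more than $L$ updates, it gives $r\gtrsim d\ln(1+\frac L{dr})$. This implies $r\gtrsim d\ln(1+\sqrt L/d)$.

Randomization is essential. The next bound covers every deterministic rule for skipping examples, including those based on an $\epsilon$-insensitive loss.

**Theorem 6.** *In linear regression, suppose a deterministic learner makes at most $K$ updates on every sequence with $L_T^*\le L$, where $K$ is an integer and $K+1\le T/10$. Then on some such sequence its regret is at least $\min\{\frac T2,\frac{TL}{8(K+1)}\}$.*

*Proof.* Let $\Delta^2=\min\{1,\frac L{4(K+1)}\}$ and let every instance be the first basis vector. We build two sequences together. If the learner would keep one of the labels $\pm\Delta$, both sequences use that label. Otherwise the first uses $\Delta$ and the second uses $-\Delta$. The learner's memory is the same on both.

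There are at most $K$ steps of the first kind. Otherwise we could continue the first sequence with $\Delta$ after the $(K+1)$-st such step, and violate the budget while $L_T^*\le L$. So both sequences have $L_T^*\le4K\Delta^2$, and on one of them the learner loses at least $(T-K)\Delta^2$. Its regret there is at least $T\Delta^2/2$. □

## 5 Exp-concave losses

We now turn to online convex optimization on the unit ball $\mathcal S\subset\mathbb R^d$. The learner plays $w_t\in\mathcal S$, sees the entire function $\ell_t$, and keeps or discards it. Each $\ell_t$ is nonnegative, differentiable, $1$-Lipschitz and $1$-exp-concave on $\mathcal S$. It is also smooth in the sense of Orabona et al. [2012], meaning $\|\nabla\ell_t\|^2\le4\ell_t$. Set $L_T=\sum_t\ell_t(w_t)$ and $L_T^*=\min_{u\in\mathcal S}\sum_t\ell_t(u)$, and let $\mathcal K_{\exp}$ be the resulting update complexity.

**Theorem 7.** *If $r\ge Cd\ln(2+L/d)$ and $T/r\ge Cd^3$, then*

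$$\mathcal K_{\exp}(T,L,r)\asymp d\,\ln\frac Tr\cdot\min\Big\{\Big(1+\frac Lr\Big)^2,\ \frac Tr\Big\}.$$

In particular, let $d$ be fixed and $\ln T\ll L\le\sqrt T$. Any learner with $O(L)$ updates then has regret $\Omega(\sqrt{L\ln T})$, against $O(\ln T)$ for the square loss. The reason is that a small exp-concave loss can be almost linear, whereas a small square loss keeps its curvature.

The upper bound uses Algorithm 3. It runs continuous exponential weights with the quadratic surrogates of ONS on heavy steps, a combination studied by van der Hoeven et al. [2018]. On light steps it relies on nonnegativity instead of curvature.

**Algorithm 3** Sparse Exponential Weights

```
Input: η > 0, β > 0.
Initialize: F(w) = ‖w‖²/2
for t = 1, 2, ..., T do
    Play the mean w_t of the density q_t ∝ exp(−ηF) on S
    l_t = ℓ_t(w_t),  g_t = ∇ℓ_t(w_t),  a_t(w) = g_tᵀ(w − w_t)
    if β l_t > 1 then                                   (heavy step)
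        F ← F + l_t + a_t + a_t²/32
    else, with probability β l_t,                       (light step)
        F ← F + [l_t + a_t]_+ / (β m_t),  where m_t = E_{q_t}[l_t + a_t]_+
    end if
end for
```

We use three published facts.

1. For our losses, $\ell_t\ge l_t+a_t+a_t^2/32$ on $\mathcal S$, and ONS has regret $O(d\ln(2+n))$ on any $n$ steps [Hazan et al., 2007, Lemma 3 and Theorem 2].
2. Suppose $q\propto e^{-V}$ on a convex set, $B\succ0$, and $V(w)-\frac12w^\top Bw$ is convex. Then $\mathrm{Var}_q(g^\top w)\le g^\top B^{-1}g$ for all $g$ [Brascamp and Lieb, 1976].
3. An affine function $X$ of a log-concave random vector satisfies $\mathbb E[X^2]\lesssim(\mathbb E|X|)^2$ [Lovász and Vempala, 2007].

*Proof of the upper bound.* Let $F_t$ be the value of $F$ at the start of step $t$, and put $\Phi_t=-\frac1\eta\ln\int e^{-\eta F_t}$, with the uniform probability measure on $\mathcal S$. Note that $\Phi_1\ge0$. Let $A_t$ be $I$ plus the sum of $g_sg_s^\top/16$ over heavy $s<t$. Then $F_t(w)-\frac12w^\top A_tw$ is convex.

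Fact 2 applies to every exponential tilt of $q_t$, so it bounds the second derivative of the logarithmic moment generating function of $a_t$. Since $a_t$ has mean zero, $\ln\mathbb E_{q_t}e^{-\eta a_t}\le\frac\eta2g_t^\top A_t^{-1}g_t$. A heavy step therefore raises $\Phi$ by at least $l_t-\frac12g_t^\top A_t^{-1}g_t$. As $g_t^\top A_t^{-1}g_t\le1$ and $\|g_t\|^2\le4l_t$, the subtracted terms add up to at most

$$9\ln\det A_{T+1}\le9d\ln\Big(1+\frac{L_T}{4d}\Big).$$

On a light step with an update, $m_t\ge\max\{l_t,\frac12\mathbb E_{q_t}|a_t|\}$. By Fact 3, $X=[l_t+a_t]_+/m_t$ has mean $1$ and second moment at most $2C_1$ under $q_t$, for an absolute constant $C_1$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, the update raises $\Phi$ by at least $\frac1\beta(1-C_1\eta/\beta)$. It occurs with probability $\beta l_t$. Hence

$$\mathbb E[\Phi_{T+1}]\ge\Big(1-\frac{C_1\eta}\beta\Big)\hat L-9d\ln\Big(1+\frac{\hat L}{4d}\Big).$$

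For fixed $w$, the expected increase of $F(w)$ at step $t$ is at most $\ell_t(w)$. On heavy steps this is Fact 1. On light steps it follows from $[l_t+a_t]_+\le\ell_t$ and $m_t\ge l_t$. Restrict the integral to $(1-\epsilon)u+\epsilon\mathcal S$, where $u$ is the best competitor. Jensen's inequality gives

$$\mathbb E[\Phi_{T+1}]\le\frac d\eta\ln\frac1\epsilon+\frac12+L_T^*+2\epsilon T .$$

Choose $\epsilon=r/(10T)$, $\eta=5d\ln(1/\epsilon)/r$ and $\beta=5C_1\eta(1+L/r)$. The regret $R$ then satisfies

$$R\le\frac12+\frac{2r}5+\frac{r(L+R)}{5(L+r)}+9d\ln\Big(1+\frac{L+R}{4d}\Big).$$

At $R=r$ the right side is at most $r$, because $r\ge Cd\ln(2+L/d)$. Lemma 2 gives $R\le r$. Therefore

$$\mathbb E[K_T]\le\beta(L+r)\lesssim d\ln(T/r)\,(1+L/r)^2 .$$

For the other term of the minimum, let $p=C_2d\ln(T/r)/r$. If $p\ge1$, the learner above already makes at most $pT$ updates. Otherwise keep each step independently with probability $p$ and run ONS on the kept steps. By Fact 1 and Jensen's inequality, the expected regret is $O(\frac dp\ln(2+pT))$. Since $d\le T/r$, this is at most $r$ for a large absolute constant $C_2$. □

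*Proof of the lower bound.* We choose $r/T\le\omega\le\sqrt{r/T}$, $b\in(0,1]$ and $\kappa\in\{1,5\}$ below. Since $T/r$ is large, $\omega\le1/64$. Define

$$\phi(s)=h\big([3-s]_+\big)+\omega[3-s]_+^2,\qquad n=\Big\lfloor\log_4\frac1{7\sqrt{d\omega}}\Big\rfloor,\qquad\lambda_j=4^{j-n-1}\sqrt\omega .$$

The assumption $T/r\ge Cd^3$ gives $n\gtrsim\ln(T/r)$. Also $dn\le1/\omega\le T$. Draw independent uniform signs $\theta_{ij}$, for $i\le d$ and $j\le n$, and set

$$c_{ij}=\kappa\omega\sum_{l<j}\frac{\theta_{il}}{\lambda_l},\qquad u_i=\kappa\omega\sum_{l\le n}\frac{\theta_{il}}{\lambda_l}.$$

All these numbers have absolute value at most $1/\sqrt d$. In block $(i,j)$ the loss is

$$\ell_t(w)=\omega\,\phi\big(\xi_t\,s(w)\big),\qquad s(w)=\frac{\lambda_j(w_i-c_{ij})}\omega,$$

where $w_i$ is the $i$-th coordinate of $w$ and the $\xi_t$ are independent signs with mean $b\theta_{ij}$. Note that $\theta_{ij}s(u)\in[\frac23\kappa,\frac43\kappa]$.

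These losses are admissible. For $w\in\mathcal S$ we have $|\phi'|\le1+6\omega+4\lambda_j\le\sqrt2$, so $\ell_t$ is $1$-Lipschitz. Almost everywhere that $\phi'\ne0$ we have $\phi''\ge2\omega\ge\omega(\phi')^2$, so $\ell_t$ is $1$-exp-concave. Finally, $\ell_t$ is nonnegative on $\mathbb R^d$ and its gradient has Lipschitz constant $\lambda_j^2(1+2\omega)/\omega\le1$. This implies $\|\nabla\ell_t\|^2\le2\ell_t$.

Condition on the seed and the earlier blocks, and let $\mu$ be as in Lemma 1. Given the memory, each value of $\xi_t$ has probability at least $(1-b|\mu|)/2$. Since $\phi$ is nonnegative and convex, the learner's conditional expected loss is at least $\omega\phi(0)(1-b|\mu|)$. Let $k=\mathbb E[K_T]/(dn)$. By Lemma 1 and concavity of the square root, the learner's expected loss per step, averaged over the blocks, is at least

$$\omega\,\phi(0)\big(1-2b^2\sqrt k\big),\qquad\text{where }\tfrac52\le\phi(0)\le3.\tag{10}$$

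*Case $L\ge72r$.* Take $\kappa=1$, $\omega=\min\{\frac L{6T},\sqrt{r/T}\}$ and $b=12r/(T\omega)$, so that $12\omega\le b\le1$. For $|s|\le2$ we have $\phi(s)=\phi(0)-(1+6\omega)s+\omega s^2$. Thus $u$ has total loss at most $6\omega T\le L$. Its expected loss per step is at most

$$\omega\big(\phi(0)-\tfrac23b+2\omega\big)\le\omega\big(\phi(0)-\tfrac13b\big).$$

By (10), the average regret per step is at least $\omega b(\frac13-6b\sqrt k)$. If $k\le(36b)^{-2}$, the total regret exceeds $T\omega b/12=r$. Hence $\mathcal K_{\exp}\ge dn/(36b)^2$. This is the claim, since $b^{-2}\asymp\min\{L^2/r^2,T/r\}$.

*Case $L<72r$.* Take $\kappa=5$, $\omega=2r/T$ and $b=1$. Then $\xi_ts(u)>3$, so $u$ has zero loss. If $k\le1/16$, then (10) gives regret greater than $5T\omega/8>r$. Hence $\mathcal K_{\exp}\ge dn/16$. □

## 6 Conclusions and open problems

In each setting that we considered, the optimal number of updates is governed by the product of two terms. One is the description length of the competitor at the accuracy set by the target regret. The other is a price per nat that depends on the loss. For $r\le L$, this price has order $L/r$ for the square loss and $\min\{(L/r)^2,T/r\}$ for smooth exp-concave losses. In linear regression, sampling in proportion to the loss is optimal among all selection rules, and no deterministic rule comes close.

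Several questions remain. We have not determined the leading constant in Corollary 3 when $r$ and $L$ have the same order. Theorem 7 does not cover the high-dimensional range $T/r<Cd^3$, and Algorithm 3 integrates against a log-concave density where one would like an $O(d^2)$ update. Finally, our guarantees hold in expectation for sequences fixed in advance. We do not know the exact cost of an adversary that observes the updates.

## Appendix

The two lemmas below solve the implicit regret inequalities of Sections 3 and 5.

**Lemma 2.** *Let $G$ be concave on $[0,\infty)$ with $G(0)>0$, and suppose $G(r)\le r$ for some $r>0$. Then $R\le G(R)$ implies $R\le r$.*

*Proof.* For $R>r$, concavity and $G(0)>0$ give $G(R)/R<G(r)/r\le1$. □

**Lemma 3.** *If $0<\delta\le1/4$ and $r\ge2r_0(L)/\delta^2$, then $4d\ln\big(1+\frac{L+r}{4\delta dr}\big)\le\delta r$.*

*Proof.* Let $x=\sqrt L/d$. Since $4\delta r\ge d\ln(1+x)\ge dx/(1+x)$, we have $1+\frac L{4\delta dr}\le(1+x)^2$. Using $\ln(1+A+B)\le A+\ln(1+B)$ for $A,B\ge0$, the left side of the claim is at most

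$$\frac1\delta+8d\ln(1+x)\le\frac{2r_0(L)}\delta\le\delta r.\qquad\square$$
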